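# Few-bit Submission for Locally Private Quasi-MLE in Singular Models: Its Sufficiency up to Constants and Limitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy (LDP) is often said to reduce the sample size from $N$ to $\epsilon^2N$. We prove this rule, up to model-dependent constants and for all decision problems at once, in every analytic model with a compact $d$-dimensional parameter set and comparable Hellinger and total variation distances. The last condition is necessary. The model need not be identifiable or have nonsingular Fisher information, so Gaussian location mixtures and smooth neural networks are covered.

All users apply one fixed channel with $2d+2$ outputs, without interaction. From $O(n/\epsilon^2)$ messages, the quasi-maximum likelihood estimator generates $n$ synthetic records whose joint law is close in total variation to that of $n$ raw records. The result is sharp in two ways: $2d+1$ outputs do not suffice in general, and analyticity can be relaxed to a Denjoy–Carleman class if and only if that class is quasianalytic. For regression, one bit suffices when the explanatory variables are public and continuous. When they are private, their distribution need not be known.

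## 1 INTRODUCTION

Under local differential privacy, each user randomizes her record before a curator sees it. A curator planning such a survey needs to know which conclusions remain available, how many more users they require, and how much each user must transmit.

For parametric models, Bhowmick et al. (2018) gave an asymptotically normal estimator based on private stochastic gradients. Their users answer in turn and send real vectors. Ono, Minami and Hino (2022) removed the waiting time and most of the communication. Their users send one bit when the explanatory variables $\mathbf X$ are public and $d+1$ bits when they are private. The curator then computes a quasi-maximum likelihood estimator (QMLE) from the bits.

That work leaves three problems.

1. It assumes that the perturbed likelihood has a unique maximum and a nonsingular information matrix. Perturbation can destroy both properties.
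2. Many models lack these properties even before perturbation. Such *singular* models include mixtures and neural networks. In them, a channel can change convergence rates while remaining injective. For example, projecting the curve $(t^2,t^3)$ onto its second coordinate turns a distance of order $t^2$ into one of order $t^3$.
3. With private $\mathbf X$, the curator must guess the distribution of $\mathbf X$. Ono et al. leave the choice of this guess open.

We address these problems through a geometric fact: in every analytic model with $d$ parameters, the expectations of $2d+1$ bounded functions determine all total variation distances up to a constant factor. Exact sufficient statistics of fixed dimension essentially require an exponential family, but sufficiency up to constants turns out to be far more common. Table 1 compares the resulting protocols with the earlier ones.

| Protocol | Scenario | Bits per user | Wait | Singular models |
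|---|---|---|---|---|
| Bhowmick et al. | private record | $32d$ | $O(N)$ | no |
| Ono et al. | $\mathbf X$ public | $1$ | $O(1)$ | no |
| Ono et al. | $\mathbf X$ private, law guessed | $d+1$ | $O(1)$ | no |
| Section 3.1 | private record | $\lceil\log_2(2d+2)\rceil$ | $O(1)$ | yes |
| Section 3.2 | $\mathbf X$ public | $1$ | $O(1)$ | yes |
| Section 3.3 | $\mathbf X$ private, law unknown | bounded on average | $O(1)$ | yes |

*Table 1: Communication, waiting time and scope, for $N$ users and $d$ parameters.*

Our main contribution is Theorem 3. It says that $N$ of our messages, $N$ users in the best sequentially interactive protocol, and $\epsilon^2N$ raw records are equally informative, up to constant factors in the sample size. We also show that the alphabet size and the smoothness hypothesis cannot be improved (Theorems 7 and 8).

Several lines of work are related. Duchi, Jordan and Wainwright (2018) proved the contraction inequality behind the $\epsilon^2N$ rule. Matching procedures are known for linear functionals on convex classes (Rohde and Steinberger, 2020) and, with interaction, for regular parametric problems (Duchi and Ruan, 2024; Steinberger, 2024). In infinite-dimensional models, interaction can change the rate (Butucea, Rohde and Steinberger, 2023). Two general tools fall short of our conclusion. Private hypothesis selection needs, in the worst case, a number of users linear in the number of candidates (Gopi et al., 2020). Polynomial approximation uses a degree that grows with the accuracy (Zheng, Mou and Wang, 2017).

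The number $2d+1$ goes back to Whitney (1936). Sontag (2002) and Amir et al. (2023) showed that this many generic measurements give *identifiability* in analytic settings, and Shalizi (2021) proposed estimation by matching $2d+1$ random features. Belkin and Sinha (2010) used Hilbert's basis theorem to learn polynomial families from finitely many moments at an unspecified polynomial rate. Lipschitz stability is known for Gaussian location mixtures (Doss et al., 2023), for semialgebraic subsets of Euclidean space (Birbrair, Fernandes and Jelonek, 2021), and for sets whose normalized differences are assumed to have finite box dimension (Puy, Davies and Gribonval, 2017). We prove that dimension bound for every quasianalytic model.

The closest technique is that of Watanabe (2009), who used resolution of singularities to factor the log-likelihood ratio against one fixed true distribution. We apply resolution to pairs of parameters and to Banach-valued maps. Our random choice of functions follows Hunt and Kaloshin (1999), and resampling from an estimate to compare experiments goes back to Le Cam (1974).

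Section 2 fixes notation. Section 3 gives the protocols, their guarantees and their limitations. Section 4 treats examples, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 PRELIMINARIES

Records lie in a Borel subset $\mathcal X$ of a Euclidean space. For a signed measure $\nu$, we write $\nu g=\int g\,d\nu$ and let $\|\nu\|$ be its total mass. We identify densities with measures, so $\|\cdot\|$ is also the $L^1$ norm. We put $\mathrm{TV}(F,F')=\|F-F'\|/2$ and $H^2(F,F')=\int(\sqrt f-\sqrt{f'})^2$. The Euclidean norm is $|\cdot|$.

Throughout, $0<\epsilon\le1$. Constants $C$ may change from line to line. They never depend on $\epsilon$, the sample sizes or the true distribution.

### 2.1 Local Differential Privacy

**Definition 1.** A channel $Q$ is $\epsilon$-LDP if $Q(S|x)\le e^\epsilon Q(S|x')$ for all records $x,x'$ and all events $S$.

A *protocol* queries each user once through an $\epsilon$-LDP channel with a standard Borel output space. The channel may depend on earlier messages and on public randomness. The protocol is *non-interactive* if all channels are fixed in advance. We write $\Pi_NF$ for the law of the transcript of a protocol with $N$ users whose records are i.i.d. from $F$.

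Like Ono et al., we use the bit flip (Ding et al., 2018). It maps $v\in[-1,1]$ to $\pm1$ with probabilities $(1\pm\kappa v)/2$, where $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. It is $\epsilon$-LDP, and $\epsilon/3\le\kappa\le\epsilon/2$.

We need the following form of the inequality of Duchi, Jordan and Wainwright.

**Lemma 1.** Every $\epsilon$-LDP channel has the form $Q(dz|x)=(\cosh\epsilon+\varphi_z(x)\sinh\epsilon)\,\mu(dz)$, where $\mu$ is a probability measure and $|\varphi_z|\le1$. Moreover,
$$\mathrm{KL}(QF\|QF')\le4\epsilon^2\int\big((F-F')\varphi_z\big)^2\mu(dz),\tag{1}$$
$$\mathrm{TV}(\Pi_NF,\Pi_NF')\le\epsilon\sqrt{2N}\,\|F-F'\|.\tag{2}$$

*Proof.* Take $\mu=Q(\cdot|x_0)$. All densities with respect to $\mu$ lie in $[e^{-\epsilon},e^\epsilon]$, which gives the representation. For (1), bound KL by $\chi^2$ and use $e^\epsilon\sinh^2\epsilon\le4\epsilon^2$. The chain rule and Pinsker's inequality then give (2). ∎

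### 2.2 Comparison of Experiments

A model is a family $\{F_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ compact and with densities $f_\theta$ relative to a $\sigma$-finite measure. For two families of laws indexed by $\Theta$, Le Cam's deficiency is
$$\mathrm{def}(\mathcal E,\mathcal F)=\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(K\mathcal E_\theta,\mathcal F_\theta),$$
where $K$ ranges over Markov kernels. If $\mathrm{def}(\mathcal E,\mathcal F)<\eta$, every procedure based on $\mathcal F$ can be imitated from $\mathcal E$. The probability of any event then changes by less than $\eta$, at every $\theta$.

We write $\mathcal R_n=\{F_\theta^{\otimes n}\}$ for the experiment of $n$ raw records, and $\Pi_N$ for $\{\Pi_NF_\theta\}$.

### 2.3 Quasianalytic Classes

Let $M_j=j!\,w_j$, where $w_0=1$ and $(w_j)$ is nondecreasing and log-convex with $\sup_{j\ge1}(w_{j+1}/w_j)^{1/j}<\infty$. A smooth map $u$ from an open subset of $\mathbb R^p$ to a Banach space is in the *Denjoy–Carleman class* $\mathcal C_M$ if, on each compact set, there are $A,B$ such that
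$$\|\partial^\alpha u\|\le AB^{|\alpha|}M_{|\alpha|}\quad\text{for all multi-indices }\alpha.$$
These classes are closed under differentiation and composition.

The class is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$. By the Denjoy–Carleman theorem, this holds exactly when every function of the class on a connected set is determined by its Taylor series at one point. The choice $M_j=j!$ gives the analytic maps. The choice $w_j=\prod_{i\le j}\log^\gamma(e+i)$, with $\gamma\ge0$, is quasianalytic exactly when $\gamma\le1$.

We use resolution of singularities, which is due to Hironaka in the analytic case.

**Theorem 1** (Bierstone and Milman, 2004, Section 5). Let $\mathcal C_M$ be quasianalytic. Let $\phi_1,\dots,\phi_q$ be real $\mathcal C_M$ functions near $t_0\in\mathbb R^p$, not all identically zero near $t_0$. Then there are a neighborhood $W$ of $t_0$, a $p$-dimensional $\mathcal C_M$ manifold $W'$ and a proper surjective $\mathcal C_M$ map $\pi:W'\to W$ with the following property. Each point of $W'$ is the origin of local coordinates $s$ in which $\phi_1\circ\pi,\dots,\phi_q\circ\pi$ generate the same ideal as a single monomial $s^\alpha$.

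## 3 PROPOSED PROTOCOL

### 3.1 Fully Private Records

**Assumption 1.** The map $\theta\mapsto f_\theta\in L^1$ extends to a neighborhood of $\Theta$ as a map of some quasianalytic class.

The extension need not consist of densities. In particular, mixture weights may vanish on the boundary of $\Theta$.

Let $e_1,e_2,\dots$ be the indicator functions of $\mathcal X$ and of the boxes with rational corners. Put $m=2d+1$. Before the survey, the curator draws independent uniform variables $U_{jr}\in[-1,1]$ and publishes
$$h_j=\sum_{r\ge1}2^{-r}U_{jr}e_r,\qquad j=1,\dots,m.\tag{3}$$
These functions are then fixed and are the same for all users. They depend on the model only through $d$.

A user with record $x$ privately picks $j\in\{1,\dots,m\}$ uniformly and applies the bit flip to $h_j(x)$. She submits $Z=j$ if the bit is $+1$ and $Z=0$ otherwise. This channel is $\epsilon$-LDP and has $2d+2$ outputs. Under $F_\theta$, the message has law $p_\theta$, where
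$$p_\theta(j)=\frac{1+\kappa F_\theta h_j}{2m},\qquad j=1,\dots,m.$$
The curator computes a QMLE
$$\hat\theta\in\arg\max_{\theta\in\Theta}\sum_{i=1}^N\log p_\theta(Z_i).$$
We denote the experiment of these $N$ messages by $\mathcal Q_N$.

The analysis rests on the next lemma.

**Lemma 2.** Let $u$ be a map of a quasianalytic class from a neighborhood of a compact set $K\subset\mathbb R^p$ to a Banach space $\mathbb B$. The closure of
$$\{u(t)/\|u(t)\|_{\mathbb B}:t\in K,\ u(t)\ne0\}$$
is compact, and it can be covered by $O(\delta^{-p})$ balls of radius $\delta$ as $\delta\to0$. Consequently, for every continuous norm $\|\cdot\|'$ on $\mathbb B$, there is a $C$ such that $\|u(t)\|_{\mathbb B}\le C\|u(t)\|'$ on $K$.

See Appendix A.1 for the proof. Let $\Sigma$ be the closure in $L^1$ of the normalized differences $(f_\theta-f_{\theta'})/\|f_\theta-f_{\theta'}\|$. By Lemma 2, $\Sigma$ is compact and has covering numbers $O(\delta^{-2d})$.

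**Lemma 3.** Under Assumption 1, for almost every draw (3) there is a $c>0$ such that
$$\max_{j\le m}|(F_\theta-F_{\theta'})h_j|\ge c\,\|F_\theta-F_{\theta'}\|\qquad\text{for all }\theta,\theta'\in\Theta.\tag{4}$$

*Proof.* A signed measure that annihilates every $e_r$ is zero. Hence the continuous function $\nu\mapsto\max_r2^{-r}|\nu e_r|$ is at least some $b>0$ on $\Sigma$. For fixed $\nu\in\Sigma$, the variables $\nu h_1,\dots,\nu h_m$ are therefore independent, with densities at most $1/(2b)$.

Put $c=\min_{\nu\in\Sigma}\max_j|\nu h_j|$. If $c\le\delta$, some point $\nu$ of a $\delta$-net of $\Sigma$ has $\max_j|\nu h_j|\le2\delta$. A union bound gives
$$\Pr(c\le\delta)\le O(\delta^{-2d})\,(2\delta/b)^{2d+1}=O(\delta).$$
Letting $\delta\to0$ proves the lemma. ∎

From now on we fix such a draw, and constants may depend on it. Truncating (3) after sufficiently many terms preserves (4), with $c/2$ in place of $c$.

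**Theorem 2.** Suppose Assumption 1 holds.

(a) For every distribution $F$ of the records, inside or outside the model,
$$\big(\mathbb E\|F_{\hat\theta}-F\|^2\big)^{1/2}\le C\Big(\min_\theta\|F_\theta-F\|+\frac1{\epsilon\sqrt N}\Big).$$

(b) Let $F=F_{\theta^*}$ with $\theta^*$ interior to $\Theta$. Suppose that no other parameter gives $F$ and that the partial derivatives of $f_\theta$ at $\theta^*$ are linearly independent. Then the Fisher information $J$ of $p_\theta$ at $\theta^*$ is nonsingular, and $\sqrt N(\hat\theta-\theta^*)\to\mathcal N(0,J^{-1})$.

See Appendix A.2. The conditions in (b) concern only the original model. Uniqueness and nonsingularity after perturbation follow from them.

The comparison with raw data needs one more condition.

**Assumption 2.** $H(F_\theta,F_{\theta'})\le C\|F_\theta-F_{\theta'}\|$ for all $\theta,\theta'\in\Theta$.

This excludes, for example, a Bernoulli probability that may approach zero. Section 3.4 shows that the condition is necessary, and Section 4 gives a way to check it.

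**Theorem 3.** Suppose Assumptions 1 and 2 hold. For all $n,N,\epsilon$ and every protocol $\Pi$,
$$\mathrm{def}(\mathcal Q_N,\mathcal R_n)\le C\sqrt{\frac n{\epsilon^2N}},\qquad \mathrm{def}(\mathcal R_n,\Pi_N)\le C\sqrt{\frac{\epsilon^2N}n},\qquad \mathrm{def}(\mathcal Q_N,\Pi_n)\le C\sqrt{\frac nN}.\tag{5}$$
The constant does not depend on $\Pi$. The last two bounds need only Assumption 1.

*Proof.* For the first bound, the curator draws $n$ independent records from $F_{\hat\theta}$. By convexity of TV, the error at $\theta$ is at most
$$\mathbb E\,\mathrm{TV}(F_{\hat\theta}^{\otimes n},F_\theta^{\otimes n})\le\sqrt n\,\mathbb E\,H(F_{\hat\theta},F_\theta)\le C\sqrt n\,\mathbb E\|F_{\hat\theta}-F_\theta\|.$$
Theorem 2(a) bounds the right side.

For the third bound, the curator runs $\Pi_n$ on records drawn from $F_{\hat\theta}$. By (2), the error is at most $\epsilon\sqrt{2n}\,\mathbb E\|F_{\hat\theta}-F_\theta\|$.

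For the second bound, the holder of $n$ raw records runs our protocol on them with privacy parameter $1$. This gives $\mathbb E\|F_{\hat\theta}-F_\theta\|\le C/\sqrt n$. She then runs $\Pi_N$ on records drawn from $F_{\hat\theta}$, and (2) applies again. ∎

Thus every estimator, test or confidence set designed for $n$ raw records can be imitated within $\eta$ from $O(n/(\epsilon^2\eta^2))$ messages. In the other direction, every non-private lower bound transfers to all protocols. Interaction, shared randomness and unlimited communication together save at most a constant factor in the number of users.

### 3.2 Regression with Public $\mathbf X$

Now the record is $(\mathbf X,Y)$, and the curator sees $\mathbf X$ and knows its distribution $F_{\mathbf X}$. The model is $F_\theta(d\mathbf x,dy)=F_{\mathbf X}(d\mathbf x)F_\theta(dy|\mathbf x)$.

The curator partitions the range of $\mathbf X$ into sets $A_1,\dots,A_m$. A user with $\mathbf x\in A_j$ submits only the bit flip of $h_j(\mathbf x,y)$. The curator records the symbol $j$ if the bit is $+1$ and $0$ otherwise, and computes the QMLE from these symbols.

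**Theorem 4.** Suppose Assumption 1 holds and $F_{\mathbf X}$ has no atoms. There is a partition, independent of $N$ and $\epsilon$, for which this one-bit protocol satisfies Theorem 2 for every $F$ with marginal $F_{\mathbf X}$. Under Assumption 2, it also satisfies the first bound in (5).

See Appendix A.3.

### 3.3 Regression with Private $\mathbf X$

If $\mathbf X$ is private and its distribution is unknown, the model is infinite-dimensional. We use a countable alphabet, with a finite expected message length.

**Assumption 3.** $\mathbf X$ lies in $I=[-1,1]^k$ and has an unknown density that is at least $a>0$. The map $(\theta,\mathbf x)\mapsto f_\theta(\cdot|\mathbf x)\in L^1$ extends to a neighborhood of $\Theta\times I$ as a map of a quasianalytic class.

Apply Lemma 3 to the laws of $Y$ indexed by $(\theta,\mathbf x)$. This gives functions $h=(h_1,\dots,h_m)$ of $y$, where now $m=2(d+k)+1$. Put $h_0=1$ and $\mu_\theta(\mathbf x)=\int h(y)F_\theta(dy|\mathbf x)$. Let $T_\omega$, for $\omega\in\{0,1,\dots\}^k$, be the tensor Chebyshev polynomials. Define probabilities $q_\omega\propto(1+|\omega|)^{-k-1}$.

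Each user privately draws $j$ uniformly from $\{0,\dots,m\}$ and $\omega$ from $q$. She submits $j$, $\omega$ and the bit flip $Z$ of $h_j(y)T_\omega(\mathbf x)$. Since $q$ has finite entropy, the expected message length is bounded independently of $N$. The curator estimates $c_{j\omega}=\mathbb E\,h_j(Y)T_\omega(\mathbf X)$ by
$$\hat c_{j\omega}=\frac{m+1}{\kappa q_\omega N}\sum_{i=1}^NZ_i\,\mathbf 1[(j_i,\omega_i)=(j,\omega)].$$

Put $g_{\theta,0}=|\mu_\theta|^2$ and $g_{\theta,j}=-2\mu_{\theta,j}$ for $j\ge1$. Let $g_{\theta,j\omega}$ be the Chebyshev coefficients of these functions. The estimator $\hat\theta$ minimizes
$$\hat L(\theta)=\sum_{j,\omega}g_{\theta,j\omega}\hat c_{j\omega},$$
which is a finite sum. No provisional distribution of $\mathbf X$ is used.

**Theorem 5.** Suppose Assumption 3 holds and $Y|\mathbf X$ follows $F_{\theta^*}$ for some $\theta^*\in\Theta$. Then
$$\mathbb E\sup_{\mathbf x\in I}\|F_{\hat\theta}(\cdot|\mathbf x)-F_{\theta^*}(\cdot|\mathbf x)\|^2\le\frac C{a^2\epsilon^2N}.$$

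The same method recovers the quasi-likelihood under misspecification. Suppose the whole record lies in $I$. Run the protocol with $m=0$, drop the index $j$, and replace $\hat c_0$ by its known value $1$. Define $\hat\ell(\theta)=\sum_\omega(\log f_\theta)_\omega\,\hat c_\omega$.

**Theorem 6.** Suppose $(\theta,x)\mapsto\log f_\theta(x)$ is of a quasianalytic class near $\Theta\times I$. Let $F$ be any distribution on $I$ with density at least $a$. There is a random variable $D$ with $\mathbb ED^2\le C/(a\epsilon^2N)$ such that, simultaneously for all $\theta,\theta'$,
$$\Big|\hat\ell(\theta)-\hat\ell(\theta')-F\log\frac{f_\theta}{f_{\theta'}}\Big|\le D\cdot\mathrm{sd}_F\Big(\log\frac{f_\theta}{f_{\theta'}}\Big).$$

With $n$ raw records, the standard error for a single pair is the same standard deviation divided by $\sqrt n$. Hence all log-likelihood ratios are estimated as accurately as from a raw sample of order $\epsilon^2N$. Both theorems are proved in Appendix A.4.

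### 3.4 Remark and Limitation

Privacy holds regardless of Assumptions 1–3. We now examine how far the accuracy guarantees extend.

The first limitation concerns the alphabet. When all users apply the same channel, the number $2d+2$ cannot be lowered, even for regular models and without privacy.

**Theorem 7.** For every $d$ there are a constant $c>0$ and a model with $\Theta=[0,1]^d$ such that the following hold.

(a) The sample space is finite, and the probabilities are positive polynomials in $\theta$. The model is identifiable and has nonsingular Fisher information everywhere.

(b) For every channel $Q$ with at most $2d+1$ outputs, there are $\theta,\theta'$ with $QF_\theta=QF_{\theta'}$ and $\|F_\theta-F_{\theta'}\|\ge c$.

The second limitation concerns smoothness. Outside the quasianalytic classes, the $\epsilon^2N$ rule can fail for every protocol.

**Theorem 8.** Suppose $\sum_jM_j/M_{j+1}<\infty$. There are a one-parameter model of class $\mathcal C_M$ satisfying Assumption 2 and integers $n_1,n_2,\dots$ such that, for all $k$, all $\epsilon$ and every protocol,
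$$\mathrm{def}(\Pi_N,\mathcal R_{n_k})\le0.1\quad\text{implies}\quad N\ge\frac{k\,n_k}{100\,\epsilon^2}.$$

See Appendices A.5 and A.6. By Theorems 3 and 8, the rule holds for all models of a class that satisfy Assumption 2 if and only if $\sum_jM_j/M_{j+1}=\infty$.

Assumption 2 is also necessary. Fix $\epsilon$, and suppose that for every $n$ some protocol with at most $Cn$ users has deficiency at most $0.1$ with respect to $\mathcal R_n$. Take two model distributions at Hellinger distance $H>0$, and let $n=\lceil4/H^2\rceil\le6/H^2$. Their $n$-fold products have TV at least $1-e^{-2}$, so the two transcripts have TV at least $0.66$. Then (2) gives $H\le C'\|F_\theta-F_{\theta'}\|$.

The third limitation concerns the constants. Our proof does not compute them, and they may be large. The next result shows that a larger, but still bounded, alphabet loses almost nothing against any given non-interactive protocol.

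**Proposition 1.** Suppose Assumption 1 holds, and let $\eta\in(0,1)$. There is an integer $m_\eta$, independent of $N$ and $\epsilon$, with the following property. For every non-interactive $\Pi_N$, each message can be quantized to $m_\eta$ symbols so that the quantized messages, together with an independent copy of $\mathcal Q_{\lceil\eta N\rceil}$, have deficiency at most $\eta$ with respect to $\Pi_N$.

See Appendix A.7. Finally, the curator's optimization problem is generally non-convex, and we make no claim about its running time.

## 4 EXAMPLE: SINGULAR MODELS AND QUANTILE REGRESSION

We first give a criterion for Assumption 2.

**Lemma 4.** Suppose the densities are positive and $\mathcal C_M$ is quasianalytic. Suppose that, near each $\theta_0\in\Theta$, the map $r_\theta=f_\theta/f_{\theta_0}$ is of class $\mathcal C_M$ into $L^4(F_{\theta_0})$, and $1/r_\theta$ is bounded in $L^2(F_{\theta_0})$ for $\theta\in\Theta$. Then Assumption 2 holds.

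*Proof.* Otherwise $H(F_\theta,F_{\theta'})/\|F_\theta-F_{\theta'}\|\to\infty$ along a sequence $(\theta,\theta')\to(\theta_0,\theta_0')$. Since $H\le\sqrt2$, we have $F_{\theta_0}=F_{\theta_0'}$. Taking norms under this common distribution,
$$H^2(F_\theta,F_{\theta'})\le F_{\theta_0}\frac{(r_\theta-r_{\theta'})^2}{r_\theta}\le\|r_\theta-r_{\theta'}\|_4^2\,\|1/r_\theta\|_2.$$
By Lemma 2, $\|r_\theta-r_{\theta'}\|_4\le C\|r_\theta-r_{\theta'}\|_1=C\|F_\theta-F_{\theta'}\|$ near $(\theta_0,\theta_0')$. This is a contradiction. ∎

### 4.1 Mixtures and Neural Networks

Let $\phi$ be the standard normal density, and consider
$$f_\theta(y|\mathbf x)=\sum_{l=1}^Kw_l(\theta,\mathbf x)\,\phi\big(y-b_l(\theta,\mathbf x)\big).$$
Assume that $w_l$ and $b_l$ are analytic near $\Theta\times I$, and that $(w_l)$ is a probability vector on $\Theta\times I$. This covers location mixtures, mixtures of regressions, and networks of any fixed architecture with bounded weights and tanh or softplus activations.

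On a complex neighborhood of $\Theta\times I$, we have $|f_\theta(y|\mathbf x)|\le Ce^{C|y|}\phi(y)$. On $\Theta\times I$ itself, we have $f_\theta(y|\mathbf x)\ge C^{-1}e^{-C|y|}\phi(y)$. Cauchy's estimates then give Assumption 1, the smoothness in Assumption 3, and the hypotheses of Lemma 4. No separation between components and no minimality of the network is needed.

**Corollary 1.** (a) Consider location mixtures of $K$ unit-variance Gaussians with means in $[-1,1]$. As $\epsilon^2N\to\infty$, the smallest Wasserstein-1 error for the mixing distribution that a protocol can guarantee with probability $0.9$ is of order $(\epsilon^2N)^{-1/(4K-2)}$. One fixed channel with $4K$ outputs attains this order.

(b) Consider regression on a network $b(\theta,\mathbf x)$ with standard Gaussian noise and a private design as in Assumption 3. Uniformly in $\theta^*$, the estimator of Section 3.3 satisfies
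$$\mathbb E\sup_{\mathbf x\in I}|b(\hat\theta,\mathbf x)-b(\theta^*,\mathbf x)|^2\le\frac C{a^2\epsilon^2N}.$$

*Proof.* In (a), $d=2K-1$. At every fixed confidence level above $1/2$, the non-private minimax error is of order $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). The first two bounds in (5) transfer the upper and lower bounds. Part (b) follows from Theorem 5, because the distance between two unit-variance Gaussians with bounded means is comparable to the difference of their means. ∎

### 4.2 Quantile Regression

The asymmetric Laplace model used by Ono et al. is not quasianalytic, but it is regular. Theorems 2–4 use Assumption 1 only through differentiability and the covering bound for $\Sigma$.

That bound also holds if $\Theta$ is convex and $\theta\mapsto f_\theta\in L^1$ is injective, with an injective and Lipschitz derivative. Indeed, for $|v|=1$ and $s\ge0$,
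$$f_{\theta+sv}-f_\theta=s\int_0^1\partial_vf_{\theta+\tau sv}\,d\tau.$$
The integral is a Lipschitz, nowhere vanishing function of $(\theta,s,v)$ on a compact subset of a $2d$-dimensional manifold. This gives the covering bound, and also $\|f_\theta-f_{\theta'}\|\ge c|\theta-\theta'|$.

Now let $\mathbf X$ be bounded, with a known law and nonsingular $\mathbb E\,\mathbf X\mathbf X^\top$. The derivative of the asymmetric Laplace density has bounded variation, so the conditions above hold. The square root of that density has a square-integrable derivative, so $H\le C|\theta-\theta'|$ and Assumption 2 holds. Hence Theorems 2 and 3 apply, with $\lceil\log_2(2d+2)\rceil$ bits for the whole record in place of $d+1$.

## 5 CONCLUSION

In a compact quasianalytic model, one fixed channel with $2d+2$ outputs is as informative as any sequentially interactive LDP protocol, up to a constant factor in the number of users. When Hellinger and total variation distances are comparable, $N$ messages are worth order $\epsilon^2N$ raw records for every decision problem, including at singular points. Neither the alphabet size nor quasianalyticity can be relaxed in general. Explicit constants for particular families and efficient computation of the estimator remain open.

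## A MATHEMATICAL NOTES

### A.1 Proof of Lemma 2

By compactness of $K$, it suffices to treat a neighborhood of one point $t_0\in K$.

*Step 1: finitely many functionals.* For each $\ell$ in the dual $\mathbb B^*$, the real function $\ell\circ u$ is in $\mathcal C_M$. The Taylor series of these functions at $t_0$ generate an ideal in the ring of formal power series. This ring is Noetherian, so the ideal is generated by the series of finitely many functions $\phi_j=\ell_j\circ u$, $j\le q$.

If the ideal is zero, quasianalyticity shows that every $\ell\circ u$ vanishes on a fixed ball around $t_0$. Then $u=0$ on that ball, and there is nothing to prove. Otherwise, let $\pi$ be the map that Theorem 1 gives for $\phi_1,\dots,\phi_q$.

*Step 2: factoring $u$.* Fix a point of $\pi^{-1}(t_0)$, and take the coordinates of Theorem 1 on a small cube centered there. Then $\phi_j\circ\pi=s^\alpha\psi_j$ with smooth $\psi_j$. Since $s^\alpha$ lies in the ideal generated by the $\phi_j\circ\pi$, the values $\psi_j(0)$ are not all zero.

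Let $\ell\in\mathbb B^*$. The Taylor series of $\ell\circ u$ at $t_0$ is a combination of those of the $\phi_j$, with formal power series as coefficients. Substituting the Taylor series of $\pi$ shows that $s^\alpha$ divides the Taylor series of $\ell\circ u\circ\pi$ at $0$.

Hence, for each $i$ and each $r<\alpha_i$, the restriction of $\partial_i^r(\ell\circ u\circ\pi)$ to the slice $\{s_i=0\}$ has zero Taylor series at $0$. By quasianalyticity, it vanishes on the whole slice. The cube does not depend on $\ell$, so the Hahn–Banach theorem gives
$$\partial_i^r(u\circ\pi)=0\quad\text{on }\{s_i=0\},\qquad r<\alpha_i.$$

Taylor's formula with integral remainder writes $u\circ\pi$ as $s_1^{\alpha_1}$ times a smooth $\mathbb B$-valued map. The quotient satisfies the same vanishing conditions for $i\ge2$, first where $s_1\ne0$ and then everywhere by continuity. Repeating this for each coordinate gives
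$$u\circ\pi=s^\alpha v$$
with $v$ smooth. By continuity, $\ell_j\circ v=\psi_j$, so $v(0)\neq0$. On a smaller closed cube, $v$ does not vanish and $v/\|v\|_{\mathbb B}$ is Lipschitz.

*Step 3: covering.* The interiors of finitely many such cubes cover the compact fiber $\pi^{-1}(t_0)$. Since $\pi$ is proper, they cover $\pi^{-1}(V)$ for some neighborhood $V$ of $t_0$. Since $\pi$ is surjective, every nonzero $u(t)$ with $t\in V$ has direction $\pm v(s)/\|v(s)\|_{\mathbb B}$ for a point $s$ in one of these cubes.

The directions thus lie in a finite union of Lipschitz images of closed $p$-dimensional cubes. This proves compactness and the covering bound. A continuous norm has a positive minimum on this compact set of unit vectors, which proves the last claim. ∎

### A.2 Proof of Theorem 2

Let $p$ be the law of a message under $F$, and let $\hat p$ be the vector of empirical frequencies. Then $\mathbb E|\hat p-p|^2\le1/N$. The definition of the channel, the bound $\kappa\le1/2$ and (4) give
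$$p_\theta(z)\ge\frac1{4m},\qquad|p-p_\theta|\le\kappa\|F-F_\theta\|,\qquad|p_\theta-p_{\theta'}|\ge\frac{\kappa c}{4m}\|F_\theta-F_{\theta'}\|.\tag{6}$$

(a) The QMLE minimizes $\mathrm{KL}(\hat p\|p_\theta)$. For any $\theta$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ yield
$$|\hat p-p_{\hat\theta}|^2\le2\,\mathrm{KL}(\hat p\|p_{\hat\theta})\le2\,\mathrm{KL}(\hat p\|p_\theta)\le8m\,|\hat p-p_\theta|^2.$$
Combining this with (6),
$$\|F_{\hat\theta}-F_\theta\|\le\frac{4m(1+\sqrt{8m})}{\kappa c}\Big(|\hat p-p|+\kappa\|F-F_\theta\|\Big).$$
Choose $\theta$ to minimize $\|F-F_\theta\|$. The triangle inequality and $\kappa\ge\epsilon/3$ give (a).

(b) For $v\ne0$, apply the last inequality of (6) to $\theta^*+tv$ and $\theta^*$, and let $t\to0$. This gives
$$v^\top Jv\ge|\partial_vp_{\theta^*}|^2\ge\Big(\frac{\kappa c}{4m}\Big)^2\|\partial_vf_{\theta^*}\|^2>0.$$
By (6) and compactness, $p_\theta\to p_{\theta^*}$ implies $\theta\to\theta^*$.

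The multinomial model therefore has positive probabilities, a derivative of full rank at the interior point $\theta^*$, and an inverse that is continuous there. Under these conditions, its MLE is asymptotically normal with covariance $J^{-1}$ (Birch, 1964). ∎

### A.3 Proof of Theorem 4

Choose normalized differences $\nu_1,\dots,\nu_R$ that form a $c/(2m)$-net of $\Sigma$. The signed measures $A\mapsto\nu_i(\mathbf 1_A(\mathbf x)h_j)$ are absolutely continuous with respect to $F_{\mathbf X}$, so they have no atoms. Lyapunov's convexity theorem gives a partition such that, for all $i,j$,
$$F_{\mathbf X}(A_j)=\frac1m,\qquad\nu_i(\mathbf 1_{A_j}h_j)=\frac{\nu_ih_j}m.$$
By (4) and the net property, $\max_j|\nu(\mathbf 1_{A_j}h_j)|\ge c/(2m)$ for every $\nu\in\Sigma$.

The recorded symbol has probabilities
$$p(j)=\frac1{2m}+\frac\kappa2F(\mathbf 1_{A_j}h_j),\qquad j\ge1.$$
They satisfy all three inequalities in (6). The proofs of Theorem 2 and of the first bound in (5) therefore apply unchanged. ∎

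### A.4 Proofs of Theorems 5 and 6

Let $r=2k+2$. Substituting $x_i=\cos t_i$ and integrating by parts shows that the Chebyshev coefficients of $g\in C^r(I)$ satisfy
$$|g_\omega|\le Cq_\omega^2\|g\|_{C^r}.\tag{7}$$
The estimator $\hat c_{j\omega}$ is unbiased, with variance at most $(m+1)/(\kappa^2q_\omega N)$. By Minkowski's inequality,
$$\Delta=\sum_{j,\omega}q_\omega^2|\hat c_{j\omega}-c_{j\omega}|\quad\text{satisfies}\quad\mathbb E\Delta^2\le\frac C{\epsilon^2N}.$$

*Theorem 5.* Put
$$L(\theta)=\sum_{j,\omega} g_{\theta,j\omega}c_{j\omega}=\mathbb E\big[|\mu_\theta(\mathbf X)|^2-2\mu_\theta(\mathbf X)^\top h(Y)\big],$$
and write $u=\mu_{\hat\theta}-\mu_{\theta^*}$. Since $\mathbb E[h(Y)|\mathbf X]=\mu_{\theta^*}(\mathbf X)$,
$$L(\hat\theta)-L(\theta^*)=F_{\mathbf X}|u|^2\ge a\|u\|_{L^2(I)}^2.$$
The functions $\mu_\theta$ are uniformly bounded in $C^r$, so $\|g_{\hat\theta,j}-g_{\theta^*,j}\|_{C^r}\le C\|u\|_{C^r}$. Together with (7) and $\hat L(\hat\theta)\le\hat L(\theta^*)$, this gives
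$$L(\hat\theta)-L(\theta^*)\le C\Delta\|u\|_{C^r}.$$

The conditions on $(w_j)$ imply $M_{j+r}\le C^{j+1}M_j$. Hence $(\theta,\theta')\mapsto\mu_\theta-\mu_{\theta'}$ is of class $\mathcal C_M$ as a map into $C^r(I;\mathbb R^m)$, and Lemma 2 gives $\|u\|_{C^r}\le C\|u\|_{L^2(I)}$. It follows that $\|u\|_{C^r}\le C\Delta/a$. Finally, (4) gives $\|F_{\hat\theta}(\cdot|\mathbf x)-F_{\theta^*}(\cdot|\mathbf x)\|\le|u(\mathbf x)|/c$ for every $\mathbf x$. ∎

*Theorem 6.* Let $u$ be $\log(f_\theta/f_{\theta'})$ minus its Lebesgue average over $I$. Constant functions are estimated exactly, so by (7) the error is at most $C\Delta\|u\|_{C^r}$. Lemma 2 gives $\|u\|_{C^r}\le C\|u\|_{L^2(I)}$, uniformly in $(\theta,\theta')$. Also,
$$\mathrm{Var}_F(u)\ge a\min_b\int_I(u-b)^2dx=a\|u\|_{L^2(I)}^2.$$
Take $D=C\Delta/\sqrt a$. ∎

### A.5 Proof of Theorem 7

We construct an embedded cube in $\mathbb R^{2d+1}$ that has a long chord in every direction.

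Take a finite $1/10$-net of the unit sphere. For each point $e$ of the net, split $e^\perp$ into two orthogonal $d$-dimensional subspaces, with closed unit balls $D_e$ and $D_e'$. Choose a smooth map $\gamma_0:\mathbb R^d\to\mathbb R^{2d+1}$ that sends disjoint closed balls of $[0,1]^d$ affinely onto all the sets $D_e$ and $e+D'_e$.

By Whitney's theorem, $\gamma_0$ can be uniformly approximated on the cube by smooth embeddings. Embeddings of the cube form a $C^1$-open set, and polynomials are $C^1$-dense. So there is a polynomial embedding $\gamma$ with $|\gamma-\gamma_0|\le1/20$ on the cube.

Let $w$ be a unit vector, and let $e$ be a net point within $1/10$ of it. Then $w$ is a multiple of $e+z_0$, with $z_0\in e^\perp$ and $|z_0|\le1/5$. Write each $z$ in the unit ball of $e^\perp$ as $z_1+z_2$, with $z_1\in D_e$ and $z_2\in D_e'$. Let $\theta(z)$ and $\theta'(z)$ be the points of the corresponding balls that $\gamma_0$ sends to $e+z_2$ and $-z_1$. Then
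$$\gamma(\theta(z))-\gamma(\theta'(z))=(1+\rho(z))e+z+\sigma(z),$$
where $\rho(z)\in\mathbb R$ and $\sigma(z)\in e^\perp$ are continuous and have size at most $1/10$.

The map $z\mapsto(1+\rho(z))z_0-\sigma(z)$ sends the unit ball of $e^\perp$ into itself. By Brouwer's theorem it has a fixed point. At that point the chord equals $(1+\rho)(e+z_0)$, which is parallel to $w$ and has length at least $0.9$.

Identify $\mathbb R^{2d+1}$ with the vectors in $\mathbb R^{2d+2}$ whose entries sum to zero. Let $F_\theta$ be the uniform distribution on $2d+2$ points plus $b\gamma(\theta)$, with $b>0$ small. Since $\gamma$ is a polynomial embedding, (a) holds.

A channel with at most $2d+1$ outputs maps the zero-sum vectors linearly into a space of dimension at most $2d$. It therefore annihilates some unit vector $w$. The chord parallel to $w$ proves (b). ∎

### A.6 Proof of Theorem 8

*Bump functions.* Let $l_0\ge l_1\ge\dots>0$ be summable. The infinite convolution of the uniform densities on $[0,l_j]$ is smooth and supported in $[0,\sum_j l_j]$. Its $j$th derivative is bounded by $2^j/(l_0\cdots l_j)$ (Hörmander, 1983, Theorem 1.3.5).

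Take $l_0=\tau$ and $l_j=\min(\tau,2M_{j-1}/M_j)$ for $j\ge1$. Only finitely many terms equal $\tau$, so the derivative bound is at most $A_\tau M_j$. Moreover, $\sum_j l_j\to0$ as $\tau\to0$.

Hence there are functions $b_{ki}$, for $1\le i\le k<\infty$, with disjoint supports in $(0,1)$, such that
$$0\le b_{ki}\le1=\max b_{ki},\qquad|b_{ki}^{(j)}|\le A_{ki}M_j\quad\text{for all }j.$$

*The model.* Choose $a_k>0$ with $\sum_{k,i}a_kA_{ki}\le1/2$. Let $r_{ki}$ be distinct Rademacher functions on $\mathcal X=[0,1]$, and put
$$f_\theta=1+\sum_{k,i}a_kb_{ki}(\theta)\,r_{ki},\qquad\theta\in[0,1].$$
This map is of class $\mathcal C_M$ on $\mathbb R$, and $1/2\le f_\theta\le3/2$. A difference $f_\theta-f_{\theta'}$ involves at most two Rademacher functions, so its $L^2$ norm is at most $\sqrt2$ times its $L^1$ norm. Thus Assumption 2 holds.

*The lower bound.* The model contains the uniform law $F_0$ and the laws $F_{ki}$ with densities $1+a_kr_{ki}$. The Hellinger affinity of $F_0$ and $F_{ki}$ is at most $1-a_k^2/8$. With $n_k=\lceil16/a_k^2\rceil\le17/a_k^2$, their $n_k$-fold products have TV at least $1-e^{-2}$.

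If the deficiency is at most $0.1$, then $\mathrm{TV}(\Pi_NF_0,\Pi_NF_{ki})\ge0.66$ for every $i\le k$. By Pinsker's inequality, each KL divergence is at least $0.8$.

Apply the chain rule to these divergences. In all of them the history is distributed under $F_0$, so we may sum over $i$ inside the expectation. Bessel's inequality gives $\sum_i(\int r_{ki}\varphi_z\,dx)^2\le1$. By (1),
$$0.8\,k\le\sum_{i\le k}\mathrm{KL}(\Pi_NF_0\|\Pi_NF_{ki})\le4\epsilon^2Na_k^2.$$
Therefore $N\ge kn_k/(85\epsilon^2)$. ∎

### A.7 Proof of Proposition 1

Fix one user's channel $Q$, represented as in Lemma 1. Its output density under $F_\theta$ is
$$L_\theta(z)=\cosh\epsilon+(F_\theta\varphi_z)\sinh\epsilon\in[e^{-1},e].$$
Consider the functions $\psi_z(\nu,F_\theta)=\nu\varphi_z/L_\theta(z)$ on the compact set $\Sigma\times\{F_\theta:\theta\in\Theta\}$. They are bounded and Lipschitz with absolute constants.

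Given $\tau>0$, round their values on a sufficiently fine finite net. This partitions the output space into measurable cells such that $\sup|\psi_z-\psi_{z'}|\le\tau$ whenever $z,z'$ lie in the same cell. The number of cells is bounded in terms of $\tau$ and the model. The user reports only her cell.

The curator computes $\hat\theta$ from the $\lceil\eta N\rceil$ additional messages. She replaces each reported cell by a draw from $QF_{\hat\theta}$ conditioned on that cell.

Let $\theta$ be the true parameter. If $F_{\hat\theta}=F_\theta$, the simulation is exact. Otherwise, let $\nu$ be the normalized difference of $F_\theta$ and $F_{\hat\theta}$. The true message has density $L_{\hat\theta}R$, where
$$R(z)=1+\|F_\theta-F_{\hat\theta}\|\,\psi_z(\nu,F_{\hat\theta})\sinh\epsilon.$$
The simulated message has density $L_{\hat\theta}\bar R$, where $\bar R$ is the cell average of $R$ under $QF_{\hat\theta}$. The $\chi^2$ divergence of the simulated law from the true law is therefore at most $C\epsilon^2\tau^2\|F_\theta-F_{\hat\theta}\|^2$.

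Given $\hat\theta$, the messages are independent. Pinsker's inequality and Theorem 2(a) bound the total error by
$$C\epsilon\tau\sqrt N\,\mathbb E\|F_\theta-F_{\hat\theta}\|\le C'\tau/\sqrt\eta.$$
Taking $\tau=\eta^{3/2}/C'$ completes the proof. ∎
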